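# Order-Value Optimization: Directional Stationarity and its Cost by means of a Primal Branching Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Order-Value Optimization (OVO) problem asks for the minimum of the $p$-th smallest of $m$ functions. We consider a closed convex feasible set and functions whose gradients are Lipschitz continuous and bounded by $c$. A deterministic primal method is defined whose limit points are directionally stationary, a property strictly stronger than the $\varepsilon$-optimality guaranteed by the Cauchy method of Andreani, Dunder and Martínez. If the objective is bounded below and a Lipschitz constant of the gradients is known, the method comes within a prescribed distance of a point that is directionally stationary with tolerance $\tau$ after solving $O(\tau^{-2})$ subproblems. Each subproblem requires $\binom{K+q}{q}$ operations and projections, up to a polynomial factor, where $q=m-p$ and $K=O(c^2/\tau^2)$. Under the Exponential Time Hypothesis, this binomial coefficient is optimal up to a constant power among deterministic algorithms, already for linear functions on a box of unrestricted dimension.

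**Key words:** Order-Value Optimization, directional stationarity, global convergence, relaxation method, computational complexity.

## 1 Introduction

Let $f_1,\dots,f_m$ be real functions on $\Omega\subset\mathbb R^n$ and let $p\in\{1,\dots,m\}$. Sort $f_1(x),\dots,f_m(x)$ in nondecreasing order and call $f(x)$ the value in position $p$. The OVO problem, introduced by Andreani, Dunder and Martínez [4], is

$$\text{Minimize } f(x)\ \text{ s.t. } x\in\Omega. \tag{1}$$

The $q=m-p$ largest values are thus discarded. They represent the worst scenarios of a decision problem, or the outliers of a fitting problem.

The main result of [4] (Theorem 2.4) says that, for a fixed $\varepsilon>0$, every limit point $x$ of a Cauchy-type method is *$\varepsilon$-optimal*. This means that no $d$ with $x+d\in\Omega$ satisfies $\nabla f_j(x)^Td<0$ for all $j$ such that $|f_j(x)-f(x)|\le\varepsilon$. Quasi-Newton methods [6] and complexity bounds [3] were later obtained for conditions of the same kind. Such conditions overlook that $f$ may be decreased by changing the set of discarded functions, and they can hold where $f$ is linear with nonzero slope.

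The sharpest first-order necessary condition is *directional stationarity*: no feasible direction has a negative directional derivative. It can be reached deterministically by examining all the nearly active choices of discarded functions, as in [19], but there may be $\binom{p+q}{q}$ of them.

In this paper we determine the cost of the sharper condition. The hypotheses are those of [4]: $\Omega$ is closed and convex, and the gradients are Lipschitz continuous and bounded by $c$. The results are the following.

(1) Every limit point of a new primal method is directionally stationary, hence $\varepsilon$-optimal for all $\varepsilon\ge0$ at once. If the data are semialgebraic and a limit point exists, the whole sequence converges. If the $f_i$ are convex, limit points are local minimizers.

(2) If $f$ is bounded below and a Lipschitz constant of the gradients is known, $O(\tau^{-2})$ subproblems suffice to get within a fixed distance of a point whose feasible slopes are all at least $-\tau$. Up to a polynomial factor, each subproblem costs $\binom{K+q}{q}$ operations and projections, with $K=\lfloor 64c^2/\tau^2\rfloor$. So, in the enumeration bound, $p$ is replaced by a number that depends on neither $m$ nor $n$. The cost is polynomial if either $c/\tau$ or $q$ is fixed.

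(3) Under the Exponential Time Hypothesis, no deterministic algorithm for this task improves that binomial coefficient by more than a constant power. This holds when $K$ and $q$ grow together, and also when either one is a large constant. The examples are linear functions on a box of growing dimension.

Section 2 contains the algorithm and its convergence theory. The subproblem is solved, and the total work is bounded, in Section 3. Section 4 gives the examples that prove the lower bound. Related work is discussed further in Section 5.

## 2 The algorithm

Throughout, $\|\cdot\|$ is the Euclidean norm and $\Omega$ is nonempty, closed and convex. Each $f_i$ is continuously differentiable on an open set containing $\Omega$, and $g_i=\nabla f_i$. There are $c>0$ and $L\ge0$ such that

$$\|g_i(x)\|\le c,\qquad \|g_i(y)-g_i(x)\|\le L\|y-x\|\qquad \forall\,x,y\in\Omega,\ i=1,\dots,m.$$

The letter $S$ always denotes a subset of $\{1,\dots,m\}$ with $p$ elements. Writing $F_S=\max_{i\in S}f_i$, we have $f=\min_S F_S$. So $f$ is continuous and has directional derivatives, given by

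$$f'(x;d)=\min_{S:\,F_S(x)=f(x)}F_S'(x;d),\qquad F_S'(x;d)=\max_{i\in S:\,f_i(x)=F_S(x)}g_i(x)^Td. \tag{2}$$

Define

$$\ell_i(x,d)=f_i(x)-f(x)+g_i(x)^Td,$$

and let $M(x,d)$ be the $p$-th smallest of $\ell_1(x,d),\dots,\ell_m(x,d)$. If each of $m$ numbers changes by at most $t$, so does the $p$-th smallest. Therefore,

$$|f(x+d)-f(x)-M(x,d)|\le \frac L2\|d\|^2\qquad\text{whenever } x,\,x+d\in\Omega. \tag{3}$$

**Definition.** Let $\tau\ge0$. A point $x\in\Omega$ is *$\tau$-stationary* if $f'(x;d)\ge-\tau\|d\|$ for all $d$ such that $x+d\in\Omega$. It is *directionally stationary* if this holds with $\tau=0$.

The following elementary facts relate this definition to the one in [4].

**Theorem 2.1.** *Local minimizers of (1) are directionally stationary. A directionally stationary point is $\varepsilon$-optimal for every $\varepsilon\ge0$ and, if the $f_i$ are convex on $\Omega$, it is a local minimizer.*

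*Proof.* The first claim is immediate. If $x$ is not $\varepsilon$-optimal, some feasible $d$ satisfies $g_j(x)^Td<0$ whenever $f_j(x)=f(x)$. Then $f'(x;d)<0$ by (2).

Now let $x$ be directionally stationary and let the $f_i$ be convex. If $F_S(x)=f(x)$, then (2) gives $F_S'(x;d)\ge0$ for all feasible $d$, so $x$ minimizes $F_S$ on $\Omega$. For every other $S$, we have $F_S>f(x)$ near $x$. Hence $f\ge f(x)$ near $x$ in $\Omega$. $\square$

The two conditions differ. Take $\Omega=[-1,1]$, $f_1(x)=x$, $f_2(x)=-x$, $f_3(x)=2x$ and $p=2$. Then $f(x)=x$, and $-1$ is the only directionally stationary point. However, for $0\le\varepsilon<2$, all the points of $[-\varepsilon/2,\varepsilon/2]$ are $\varepsilon$-optimal. The method of [4] stops at such points. So, if it starts at $x_0>0$ and its steps are no longer than $\varepsilon$, it cannot pass this interval.

Our method uses the following subproblem, which is solved in Section 3.

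**Subproblem $(x,\delta,\Delta)$.** Given $x\in\Omega$, a slope $\delta>0$ and a radius $\Delta>0$, either return $d$ such that

$$x+d\in\Omega,\qquad \|d\|\le2\Delta,\qquad M(x,d)\le-\delta\Delta/2, \tag{4}$$

or declare *failure*. Failure may be declared only if

$$M(x,d)>-\delta\Delta\quad\text{for all } d \text{ with } x+d\in\Omega,\ \|d\|\le\Delta. \tag{5}$$

**Algorithm 2.1**

Choose $x_0\in\Omega$, $\delta_{max}>0$ and $\sigma_{min}>0$. Set $\sigma\leftarrow\sigma_{min}$. Iteration $k$ consists of the following steps.

**Step 1.** (Initializing the slope) Set $\delta\leftarrow\delta_{max}$.

**Step 2.** (Searching for a step) Set $\Delta\leftarrow\delta/\sigma$ and solve Subproblem $(x_k,\delta,\Delta)$. In case of failure, set $\delta\leftarrow\delta/2$ and repeat Step 2. Otherwise, let $d$ be the returned vector.

**Step 3.** (Testing the decrease) If

$$f(x_k+d)\le f(x_k)-\delta\Delta/4, \tag{6}$$

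set $x_{k+1}=x_k+d$, $\delta_k=\delta$, $\Delta_k=\Delta$ and end the iteration. Otherwise, set $\sigma\leftarrow2\sigma$ and go to Step 1.

Neither $c$ nor $L$ is used. If iteration $k$ never ends, the sequence is finite and we regard $x_k$ as its limit. A stopping criterion is given in Section 3. Define

$$\bar\sigma=\max\{\sigma_{min},16L\},\qquad \kappa=1+\frac{L}{2\sigma_{min}}.$$

Two lemmas prepare the convergence results.

**Lemma 2.1.** *We always have $\sigma\le\bar\sigma$. Hence $\sigma$ is doubled at most $\log_2(\bar\sigma/\sigma_{min})$ times in the whole run.*

*Proof.* By (3) and (4), $f(x_k+d)\le f(x_k)-\delta\Delta/2+2L\Delta^2$. If $\sigma\ge8L$, then $2L\Delta^2\le\delta\Delta/4$ and (6) holds. So $\sigma$ is doubled only when $\sigma<8L$. $\square$

**Lemma 2.2.** *Suppose that (5) holds with $\Delta=\delta/\sigma$ and $\sigma\ge\sigma_{min}$. Then the function $f+(\kappa\delta/\Delta)\|\cdot-x\|^2$ has a local minimizer $y$ on $\Omega$ such that*

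$$\|y-x\|<\Delta,\qquad f(x)<f(y)+\kappa\delta\Delta.$$

*The point $y$ is $2\kappa\delta$-stationary.*

*Proof.* By (3) and (5), every $y\in\Omega$ with $\|y-x\|\le\Delta$ satisfies

$$f(y)>f(x)-\delta\Delta-L\Delta^2/2\ge f(x)-\kappa\delta\Delta.$$

Let $y$ minimize the function in the statement on this compact set. Then

$$(\kappa\delta/\Delta)\|y-x\|^2\le f(x)-f(y)<\kappa\delta\Delta.$$

So $\|y-x\|<\Delta$, and $y$ is a local minimizer on $\Omega$. The gradient of the quadratic term at $y$ has norm less than $2\kappa\delta$, which gives the last claim. $\square$

We can now prove the convergence theorem. It relies on the return to $\delta_{max}$ at Step 1, which ensures that each fixed radius is tested at all late iterates.

**Theorem 2.2.** *Let $x_*$ be a limit point of a sequence generated by Algorithm 2.1. Then*

$$f(y)\ge f(x_*)-5\bar\sigma\|y-x_*\|^2\quad\text{for all } y\in\Omega \text{ with } \|y-x_*\|<\delta_{max}/\bar\sigma. \tag{7}$$

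*In particular, $x_*$ is directionally stationary.*

*Proof.* Let $\sigma$ be the final value of that parameter, which exists by Lemma 2.1. Take $y\ne x_*$ as in (7). There is an integer $j\ge0$ such that $\delta=2^{-j}\delta_{max}$ and $\Delta=\delta/\sigma$ satisfy

$$\Delta/2\le\|y-x_*\|<\Delta.$$

Suppose that the sequence is infinite. Since $f(x_k)$ decreases and $f$ is continuous, $f(x_k)\to f(x_*)$. Then (6) gives $\delta_k\to0$. So, for all large $k$, Subproblem $(x_k,\delta,\Delta)$ was tried and failed. Along a subsequence converging to $x_*$ we eventually have $\|y-x_k\|\le\Delta$. By (3) and (5),

$$f(y)\ge f(x_k)-\sigma\Delta^2-\frac L2\|y-x_k\|^2.$$

If the sequence ends at $x_k=x_*$, the same inequality holds at that point, because all the subproblems with the final $\sigma$ fail there.

In both cases we obtain $f(y)\ge f(x_*)-(4\sigma+L/2)\|y-x_*\|^2$, which implies (7). Taking $y=x_*+td$ with $t\downarrow0$ gives $f'(x_*;d)\ge0$ for every feasible $d$. $\square$

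For semialgebraic data there is at most one limit point. The proof adapts a standard Łojasiewicz argument (see, for example, [7]), with Lemma 2.2 supplying the subgradients.

**Theorem 2.3.** *Assume that $\Omega$ and the restrictions of the $f_i$ to $\Omega$ are semialgebraic. If a sequence generated by Algorithm 2.1 has a limit point $x_*$, then $\sum_k\|x_{k+1}-x_k\|<\infty$ and the sequence converges to $x_*$.*

*Proof.* We may assume that the sequence is infinite. Let $F=f$ on $\Omega$ and $F=+\infty$ elsewhere, and let $\partial F$ be its limiting subdifferential. The function $F$ is semialgebraic and continuous on its closed domain, and $0\in\partial F(x_*)$ by (7). Under these conditions, [9, Theorem 3.1] gives $\alpha\in[0,1)$, $C_1>0$ and $\omega\in(0,1]$ such that

$$|f(y)-f(x_*)|^\alpha\le C_1\|v\|\quad\text{if } y\in\Omega,\ \|y-x_*\|\le2\omega,\ v\in\partial F(y). \tag{8}$$

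Reducing $\omega$ if necessary, we may take $\alpha\ge1/2$.

Put $r_k=f(x_k)-f(x_*)>0$. Choose $k_0$ such that, for $k\ge k_0$, $\sigma$ is constant, $\delta_k<\delta_{max}$ and $2\Delta_k\le\omega$. Let $k\ge k_0$ and $\|x_k-x_*\|\le\omega$. Subproblem $(x_k,2\delta_k,2\Delta_k)$ failed. So Lemma 2.2 gives $y\in\Omega$ with $\|y-x_*\|\le2\omega$, and $v\in\partial F(y)$, such that

$$\|v\|\le4\kappa\sigma\Delta_k,\qquad r_k\le|f(y)-f(x_*)|+4\kappa\sigma\Delta_k^2.$$

Since $\Delta_k\le1$ and $1/2\le\alpha<1$, (8) yields $r_k^\alpha\le C_2\Delta_k$, where $C_2=4\kappa\sigma C_1+(4\kappa\sigma)^\alpha$. By concavity, (6) and (4),

$$r_k^{1-\alpha}-r_{k+1}^{1-\alpha}\ge(1-\alpha)\frac{r_k-r_{k+1}}{r_k^{\alpha}}\ge\frac{(1-\alpha)\sigma\Delta_k}{4C_2}\ge C_3\|x_{k+1}-x_k\|, \tag{9}$$

with $C_3=(1-\alpha)\sigma/(8C_2)$.

Choose $k_1\ge k_0$ such that $\|x_{k_1}-x_*\|+r_{k_1}^{1-\alpha}/C_3\le\omega$. Summing (9), we see by induction that $\|x_k-x_*\|\le\omega$ for all $k\ge k_1$. So (9) holds for all these $k$, and the series converges. $\square$

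For instance, take squared affine residuals on a box, as in the fitting example of [4], or linear losses on a simplex. By Theorems 2.1–2.3, the whole sequence converges to a local minimizer from every initial point.

## 3 Solving the subproblem

If the functions to be discarded were known, the subproblem would be a system of linear inequalities on a convex set. The relaxation method of Agmon, Motzkin and Schoenberg [1, 18] would solve it in at most $4c^2/\delta^2$ steps, by the argument that also bounds the mistakes of the perceptron. Since they are not known, we branch on each violated inequality: it is either discarded or used for a relaxation step. Both events can occur only a bounded number of times. A randomized use of the same mistake bound appears in [11].

Fix $x,\delta,\Delta$. Write $\gamma=\delta\Delta$, $g_i=g_i(x)$ and $\ell_i(d)=\ell_i(x,d)$. Let $P$ be the Euclidean projection onto $\Omega-x$, and let

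$$J_0=\{i\mid f_i(x)-f(x)>\Delta\|g_i\|\}.$$

Note that $|J_0|\le q$.

**Algorithm 3.1**

Traverse, depth first, the tree with root $(0,J_0,\Delta^2)$ in which a node $(d,J,R)$ is processed as follows.

**Step 1.** (Testing the node) Let $V=\{i\notin J\mid \ell_i(d)>-\gamma/2\}$. If $|V|+|J|\le q$, return $d$ and terminate. Otherwise, choose one index $i\in V$.

**Step 2.** (Discarding) If $|J|<q$, create the child $(d,J\cup\{i\},R)$.

**Step 3.** (Relaxing) If $g_i\neq0$, compute

$$\lambda=\ell_i(d)+\gamma,\qquad d^+=P\Big(d-\frac{\lambda g_i}{\|g_i\|^2}\Big),\qquad R^+=R-\frac{\lambda^2}{\|g_i\|^2}.$$

If $R^+\ge0$ and $\|d^+\|\le2\Delta$, create the child $(d^+,J,R^+)$.

If the tree is exhausted, declare failure.

Processing a node takes $O(mn)$ arithmetic operations and at most one projection. No new evaluation of the $f_i$ is needed.

**Theorem 3.1.** *Algorithm 3.1 solves Subproblem $(x,\delta,\Delta)$. With $K=\lfloor4c^2/\delta^2\rfloor$ and $q'=q-|J_0|$, the number of processed nodes is at most*

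$$(K+q'+1)\binom{K+q'}{q'}\le(K+q+1)\binom{K+q}{q}.$$

*Proof.* At Step 3 we have $\lambda>\gamma/2$, so a relaxation reduces $R$ by at least $\Delta^2\delta^2/(4c^2)$. Hence a path from the root contains at most $K$ relaxations and at most $q'$ discards. A node is determined by the word in these two symbols that leads to it. This word is a prefix of a word with exactly $K$ relaxations and $q'$ discards. There are $\binom{K+q'}{q'}$ such words, each with $K+q'+1$ prefixes, which proves the bound.

Every node satisfies $x+d\in\Omega$, $\|d\|\le2\Delta$ and $|J|\le q$. In particular, $V\ne\emptyset$ when an index has to be chosen. If $d$ is returned, at least $p$ indices lie outside $V\cup J$, and they satisfy $\ell_i(d)\le-\gamma/2$. So (4) holds.

It remains to show that failure is not declared when (5) is false. Let $x+d_*\in\Omega$, $\|d_*\|\le\Delta$ and $M(x,d_*)\le-\gamma$. The set $J_*=\{i\mid\ell_i(d_*)>-\gamma\}$ has at most $q$ elements and contains $J_0$. Call a node *good* if

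$$J\subset J_*\quad\text{and}\quad\|d-d_*\|^2\le R.$$

The root is good. Consider a good node at which the algorithm does not terminate, and let $i$ be the chosen index.

If $i\in J_*$, then $|J|<|J_*|\le q$, and Step 2 creates a good child.

If $i\notin J_*$, then $g_i^T(d-d_*)=\ell_i(d)-\ell_i(d_*)\ge\lambda>0$, so $g_i\ne0$. Since $P$ is nonexpansive and $P(d_*)=d_*$,

$$\|d^+-d_*\|^2\le\|d-d_*\|^2-\frac{2\lambda\, g_i^T(d-d_*)}{\|g_i\|^2}+\frac{\lambda^2}{\|g_i\|^2}\le R^+.$$

Therefore $R^+\ge0$ and $\|d^+\|\le\|d_*\|+\sqrt{R^+}\le2\Delta$. So Step 3 creates a good child.

The tree is finite, so it cannot be exhausted without a vector being returned. $\square$

If the $(p+1)$-th smallest value at $x$ exceeds $f(x)+c\Delta$, then $q'=0$ and the tree is a path. Thus, only near ties with discarded functions cause branching.

Next we bound the total work.

**Theorem 3.2.** *Assume that $f\ge f_{low}$ on $\Omega$, and let $0<\eta\le\delta_{max}$. Run Algorithm 2.1 with Algorithm 3.1, and stop at the first failure with $\delta\le\eta$. Define*

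$$N=1+\log_2\frac{\bar\sigma}{\sigma_{min}}+\frac{16\bar\sigma\,(f(x_0)-f_{low})}{\eta^2},\qquad K=\Big\lfloor\frac{16c^2}{\eta^2}\Big\rfloor.$$

*Then:*

*(a) The method stops after at most $N$ executions of Step 1 of Algorithm 2.1. The functions and gradients are evaluated at no more than $N$ points.*

*(b) Each of these executions gives rise to at most $2+\log_2(\delta_{max}/\eta)$ subproblems, each with at most $(K+q+1)\binom{K+q}{q}$ nodes.*

*(c) The last iterate is at distance less than $\eta/\sigma_{min}$ from a $2\kappa\eta$-stationary point.*

*Proof.* The slope is halved only when it exceeds $\eta$, so $\delta>\eta/2$ in every subproblem. Together with Theorem 3.1, this gives (b).

Each execution of Step 1 leads to the stop, or to one trial point. A rejected trial point doubles $\sigma$. An accepted one decreases $f$ by at least $\delta^2/(4\sigma)\ge\eta^2/(16\bar\sigma)$. So (a) follows from Lemma 2.1. Finally, (c) is Lemma 2.2. $\square$

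**Corollary 3.1.** *Assume that $f\ge f_{low}$ on $\Omega$ and that $L$ is known. Let $\tau,\rho>0$ and $K=\lfloor64c^2/\tau^2\rfloor$. A point at distance less than $\rho$ from a $\tau$-stationary point can be computed by solving*

$$O\Big(1+\frac{(L+\tau/\rho)(f(x_0)-f_{low})}{\tau^2}\Big)$$

*subproblems, each with at most $(K+q+1)\binom{K+q}{q}$ nodes.*

*Proof.* Take $\delta_{max}=\eta=\tau/4$ and $\sigma_{min}=\max\{L,\tau/(4\rho)\}$. Then $2\kappa\eta\le\tau$, $\eta/\sigma_{min}\le\rho$ and $\bar\sigma\le16\sigma_{min}$. Each execution of Step 1 gives rise to a single subproblem, with $\delta=\tau/4$. Apply Theorems 3.1 and 3.2. $\square$

## 4 Worst-case examples

We now show that the binomial coefficient is inherent in the problem.

**Definition.** A *linear instance* $I$ consists of $a_1,\dots,a_m\in\mathbb Q^n$, the integer $p$ and a rational $\tau>0$. It represents (1) with $f_i(x)=a_i^Tx$ and $\Omega=[-1,1]^n$. Its binary length is $|I|$. For positive integers $K$ and $q$, it is *of type $(K,q)$* if

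$$\max_i\|a_i\|^2\le K\tau^2\quad\text{and}\quad m-p\le q.$$

A *solution* of $I$ is a point at distance less than $1/2$ from a $\tau$-stationary point.

In this section, therefore, $K$ and $q$ are upper bounds. Time is measured on a deterministic Turing machine. We first restate the upper bound in this model.

**Theorem 4.1.** *Linear instances of type $(K,q)$ can be solved in time $\binom{K+q}{q}^{O(1)}|I|^{O(1)}$.*

*Proof.* Use Corollary 3.1 with $L=0$, $c=\tau\sqrt K$, $\rho=1/2$, $x_0=0$ and $f_{low}=-c\sqrt n$. There are $O(\sqrt{Kn})$ subproblems, all with $\Delta=1/2$ and $\gamma=\tau/8$. For the number of nodes, note that

$$\binom{64K+q}{q}=\prod_{j=1}^q\Big(1+\frac{64K}{j}\Big)\le\binom{K+q}{q}^{64},\qquad K+q\le\binom{K+q}{q}.$$

Let $Q$ be the product of the denominators of $\gamma$, of the entries of the $a_i$, and of the numbers $\|a_i\|^{-2}$ with $a_i\ne0$. Projection amounts to clipping coordinates. So, if $W$ is a common denominator of $x$ and $d$, then $WQ^3$ is one of $x$ and $d^+$. Every point that occurs lies in $\Omega$ and is obtained from $0$ by $O(K\sqrt{Kn})$ relaxations. Hence all the numbers involved have length polynomial in $|I|+K$. $\square$

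For the lower bound, it is not enough to make stationarity hard to test at one point, since an algorithm may go elsewhere. We need to control all the $\tau$-stationary points. Call $S$ *ascending* if $F_S(x)>\tau\|x\|$ for all $x\in\mathbb R^n\setminus\{0\}$, and *descending* if $F_S(u)<-\tau\|u\|$ for some $u\in\mathbb R^n$.

**Lemma 4.1.** *Suppose that every $S$ in a linear instance is ascending or descending, and let $x$ be a solution. If some $S$ is descending, then $\|x\|_\infty>1/2$. Otherwise, $\|x\|_\infty<1/2$.*

*Proof.* Let $y$ be $\tau$-stationary and let $F_S(y)=f(y)$. By (2), $F_S'(y;d)\ge-\tau\|d\|$ for all feasible $d$.

If $S$ is ascending, then $y=0$. Indeed, otherwise $F_S'(y;-y)=-F_S(y)<-\tau\|y\|$.

If $S$ is descending, then $\|y\|_\infty=1$. Indeed, otherwise $d=tu$ is feasible for small $t>0$, and sublinearity gives $F_S'(y;d)\le F_S(d)<-\tau\|d\|$.

So, if no set is descending, $y=0$. If some set is descending, then $y\ne0$, because all the sets are active at the origin; hence $\|y\|_\infty=1$. The claim about $x$ follows. $\square$

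We encode graph coloring, grouping the vertices as is customary in this type of lower bound (see [16]). Let $G$ be a graph whose vertices are split into $k\ge2$ groups of $s\ge1$ vertices, and let $D=3^s$. A *label* $v$ is an assignment of colors from $\{1,2,3\}$ to the vertices of one group, denoted $b(v)$. There are $kD$ labels. Two distinct labels *conflict* if they belong to the same group, or if together they give the same color to both ends of some edge. A conflict-free set has at most $k$ labels, and one with $k$ labels exists if and only if $G$ is 3-colorable.

We say that a linear instance *encodes* $G$ if every $S$ is ascending or descending, and a descending $S$ exists exactly when $G$ is 3-colorable.

Both constructions below have the following format. An integer $q_0$ is specified. There is one *soft* linear form for each label. There are also *hard* forms, each listed $q_0+1$ times. We set $p=m-q_0$. Thus every $S$ contains a copy of each hard form and omits at most $q_0$ soft forms.

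The first construction has many discarded functions.

**Lemma 4.2.** *An instance of type $(3^{12}k,\,kD)$ that encodes $G$ can be constructed in time $(kD)^{O(1)}$.*

*Proof.* Let $r=\lceil3\sqrt s\,\rceil$, so that $9s\le r^2\le16s$. We need two finite subsets of $\mathbb R^{r^2}$.

First, consider the unit vectors with entries $\pm1/r$. By Hoeffding's inequality, the fraction of them whose inner product with a given one exceeds $1/2$ is at most $\exp(-r^2/8)\le1/D$. A greedy selection therefore finds, in time $D^{O(1)}$, $D$ of them with pairwise inner products at most $1/2$. In each group, assign these vectors bijectively to the labels, and call $e_v$ the vector of $v$.

Second, let $\mathcal W=\{w\in r^{-1}\mathbb Z^{r^2}\mid\|w\|\le2\}$. For $w\in\mathcal W$, the integer vector $rw$ has $1$-norm at most $2r^2$. There are at most $2^{r^2}\binom{3r^2}{r^2}\le16^{r^2}$ such integer vectors, so $\mathcal W$ can be listed in time $D^{O(1)}$. For $z\ne0$, round the entries of $2z/\|z\|$ toward zero to multiples of $1/r$. This gives a point of $\mathcal W$ within distance $1$ of $2z/\|z\|$. Hence

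$$\max_{w\in\mathcal W}w^Tz\ge\|z\|\qquad\forall\,z\in\mathbb R^{r^2}. \tag{10}$$

The variables are $x=(t,z_1,\dots,z_k)$, with $t\in\mathbb R$ and $z_b\in\mathbb R^{r^2}$. Write $\varphi_v=e_v^Tz_{b(v)}$. The forms are

$$\begin{array}{lll}
\text{soft:}&7t-8\varphi_v&\text{for each label }v,\\
\text{hard:}&8\varphi_v+8\varphi_{v'}-13t&\text{for each conflicting pair }v,v',\\
\text{hard:}&w^Tz_b-3t&\text{for } w\in\mathcal W,\ b=1,\dots,k.
\end{array}$$

Take $q_0=kD-k$ and $\tau=1/(12\lceil\sqrt k\,\rceil)$. The gradients have norm at most $21$, and $(21/\tau)^2\le504^2k\le3^{12}k$. So the type is as stated.

Every $S$ retains the soft forms of at least $k$ labels. Suppose that two of these labels conflict, and let $h=F_S(x)$. Adding their soft forms and their hard form gives $t\le3h$. Taking $w=0$ gives $-3t\le h$. Hence $h\ge0$ and $|t|\le3h$. By (10), $\|z_b\|\le h+3t\le10h$ for all $b$. Therefore $\|x\|\le11\sqrt k\,h$, and $S$ is ascending.

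Otherwise, $S$ retains exactly $k$ labels $v_1,\dots,v_k$, one in each group, with no conflicts. At $u=(1,e_{v_1},\dots,e_{v_k})$ we have $\varphi_v=1$ for these labels and $\varphi_v\le1/2$ for the others. A conflicting pair contains at most one retained label. So all the forms of $S$ are at most $-1$ at $u$. Since $\|u\|=\sqrt{k+1}<1/\tau$, $S$ is descending.

Finally, every conflict-free set of $k$ labels is retained by some $S$, namely the one that omits the other $q_0$ soft forms. $\square$

In the second construction few functions are discarded, and the coloring is read from them.

**Lemma 4.3.** *An instance of type $(kD^{20},\,k)$ that encodes $G$ can be constructed in time $(kD)^{O(1)}$.*

*Proof.* Let $\mathcal H$ consist of the following sets of labels:

- for each group, the set of its labels;
- for each conflicting pair $v,v'$ in different groups, the set of labels of those two groups other than $v$ and $v'$.

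A set of at most $k$ labels meets every $H\in\mathcal H$ if and only if it has one label in each group and is conflict-free. Put $E=2D+2$, so that $|H|\le E-2$ for all $H\in\mathcal H$.

The variables are $x=(t,(z_v)_v)\in\mathbb R^{1+kD}$, and the forms are

$$\begin{array}{lll}
\text{soft:}&z_v-t&\text{for each label }v,\\
\text{hard:}&(E-1)t-\sum_{v\in H}z_v&\text{for } H\in\mathcal H,\\
\text{hard:}&\pm z_v-(E+1)t&\text{for each label }v\text{ and both signs}.
\end{array}$$

Take $q_0=k$ and $\tau=1/(2\lceil\sqrt k\,\rceil E^3)$. The gradients have norm at most $2E$. Since $E\le3D$ and $D\ge3$, we have $(2E/\tau)^2\le64kE^8\le kD^{20}$.

Given $S$, let $T$ be the set of labels whose soft forms are omitted. Then $|T|\le k$. Suppose that $T$ misses some $H\in\mathcal H$, and let $h=F_S(x)$. Adding the hard form of $H$ and the soft forms of its labels, we obtain

$$(E-1-|H|)\,t\le(|H|+1)\,h.$$

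The last hard forms give $|z_v|\le h+(E+1)t$ for all $v$. If $h<0$, the first inequality forces $t<0$ and the second forces $t>0$. So $h\ge0$. The same inequalities then give $|t|\le(E-1)h$ and $|z_v|\le E^2h$. Therefore

$$\|x\|\le\sqrt{1+kD}\,E^2h\le\sqrt k\,E^3h,$$

and $S$ is ascending.

If $T$ meets every $H\in\mathcal H$, define $u$ by $t=1$, $z_v=E$ for $v\in T$, and $z_v=0$ otherwise. All the forms of $S$ are at most $-1$ at $u$, and $\|u\|=\sqrt{1+kE^2}<1/\tau$. So $S$ is descending.

Every set of $k$ labels occurs as $T$ for some $S$, which completes the proof. $\square$

Together, the two constructions cover every ratio between $K$ and $q$.

**Theorem 4.2.** *There is an absolute integer constant $C\ge3$ with the following property. Given integers $K,q\ge C$ and a graph $G$ with at most*

$$\frac1C\log_2\binom{K+q}{q}$$

*vertices, one can construct in time $O((K+q)^C)$ a linear instance of type $(K,q)$ such that, for each of its solutions $x$, $G$ is 3-colorable if and only if $\|x\|_\infty>1/2$.*

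*Proof.* Let $A=3^{20}$ and $C\ge6A\log_2A$. Put $\mu=\min\{K,q\}$ and $k=\lfloor\mu/A\rfloor\ge2$. Let $s$ be the largest integer such that $kA^s\le\max\{K,q\}$. Then $s\ge1$, $\mu\le2Ak$ and $(K+q)/\mu\le2A^{s+1}$. Hence

$$\log_2\binom{K+q}{q}\le\mu\log_2\frac{e(K+q)}{\mu}\le2Ak(s+2)\log_2A\le Cks.$$

So, after adding isolated vertices, $G$ has exactly $ks$ vertices. Note that $D^{20}=A^s$.

If $K\le q$, then $3^{12}k\le K$ and $kD\le q$, and we use Lemma 4.2. If $K>q$, then $kD^{20}\le K$ and $k\le q$, and we use Lemma 4.3. In both cases the instance is of type $(K,q)$, and Lemma 4.1 applies. The construction time is polynomial in $kD\le K+q$, so it is $O((K+q)^C)$ if $C$ is large enough. $\square$

For a graph with $\nu$ vertices we may take $K=q=C\nu$, since $\binom{2K}{K}\ge2^K$. So, unless $\mathrm P=\mathrm{NP}$, linear instances cannot be solved in time polynomial in $|I|$, $K$ and $q$.

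The Exponential Time Hypothesis (ETH) states that, for some $\beta_0>0$, 3-SAT with $\nu$ variables cannot be decided in time $O(2^{\beta_0\nu})$. By [13], it implies that, for some $\beta>0$, 3-colorability of graphs with $\nu$ vertices cannot be decided in time $O(2^{\beta\nu})$.

**Corollary 4.1.** *Assume ETH. There are constants $\theta>0$ and $\mu_0$ such that no deterministic algorithm solves all linear instances of type $(K,q)$ in any of the following ways:*

*(a) for all $K$ and $q$, in time $\binom{K+q}{q}^{\theta}|I|^{O(1)}$;*

*(b) for one fixed $K\ge\mu_0$ and all $q$, in time $O((|I|+q)^{\theta K})$;*

*(c) for one fixed $q\ge\mu_0$ and all $K$, in time $O((|I|+K)^{\theta q})$.*

*Proof.* Let $\theta=\beta/C^2$ and $\mu_0=\max\{C,C^2/\beta\}$. In each case, Theorem 4.2 would decide 3-colorability of a graph with $\nu$ vertices in time $O(2^{\beta\nu})$, as we now check.

For (a), take $K=q=C\nu$. The binomial coefficient lies between $2^{C\nu}$ and $2^{2C\nu}$. The total time is $2^{2C\theta\nu}\nu^{O(1)}$, and $2C\theta<\beta$.

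For (b), take $q=K\,2^{\lceil C\nu/K\rceil}$. Then $\binom{K+q}{q}\ge(q/K)^K\ge2^{C\nu}$. The construction time and $|I|+q$ are $O(2^{C^2\nu/K})$. So the total time is $O(2^{C^2\nu/K}+2^{C^2\theta\nu})=O(2^{\beta\nu})$.

For (c), exchange the roles of $K$ and $q$. $\square$

Since $\binom{K+q}{q}\le\min\{(q+1)^K,(K+1)^q\}$, all three statements match Theorem 4.1 up to the constant in the exponent.

## 5 Conclusions

Under the hypotheses of [4], a primal method can guarantee directional stationarity in place of $\varepsilon$-optimality. The combinatorial cost of accuracy $\tau$ is at most $\binom{K+q}{q}$, with $K$ of order $c^2/\tau^2$. Under ETH, this is optimal up to a constant power.

Convergence to directionally stationary points is not new as a general principle. Pang, Razaviyayn and Alvarado [19] obtain it for difference-of-convex programs by enumerating or sampling nearly active pieces. Greenstein and Hallak [12] obtain it through steps along random directions. For OVO, optimality conditions sharper than those of [4] were studied in [5] by means of a reformulation with equilibrium constraints. The contribution here is a deterministic method with the work bound of Section 3, together with the matching lower bound.

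The subproblem is related to linear programming with few violated constraints. Matoušek [17] solves that problem exactly, with a cost whose exponent grows with the dimension. It is also related to learning halfspaces with a margin. In our notation, the enumeration of Ben-David and Simon [8] costs about $m^{O(K)}$. The closest antecedent of Algorithm 3.1 is due to Diakonikolas, Kane and Manurangsi [11], who pass randomly chosen violated constraints to a learner with a mistake bound. When no additional violations are allowed, their argument gives a randomized $q^{O(K)}$ bound. Counting the discards as well yields a deterministic bound that is also polynomial in $K$ for fixed $q$.

Hardness of selecting a largest solvable set of homogeneous inequalities goes back to [14]. The encoding of $k$ choices with a margin of order $k^{-1/2}$, which underlies Lemma 4.2, is used in [10]. The complexity of *testing* stationarity of piecewise affine functions is studied in [20, 21]. Hardness of *finding* a local minimizer is proved in [2] for quadratic programs, and oracle lower bounds for getting near approximately stationary points of general Lipschitz functions are proved in [15]. Section 4 concerns explicitly given OVO problems. It controls the position of every approximately stationary point, and it is tight in both parameters.

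Some questions remain. The constants in the exponents of Theorem 4.1 and Corollary 4.1 are far apart. The lower bound says nothing about fixed dimension, where methods such as [17] may be preferable for the subproblem; the theory of Section 2 holds for any solver that meets (4) and (5). Finally, the results are theoretical, and the practical performance of the method has not been tested.
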